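# Rotated into the Valley: An Exact Limit Law for RoPE Position Bias at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cesàro theory of "Lost in the Middle" takes the expected attention of an untrained head to be uniform, with or without rotary position embeddings (RoPE). We ask what replaces the uniform row when the tokens are correlated.

We study one Gaussian-initialized RoPE head on $L$ tokens with a common pairwise correlation $c<1$. The head dimension is at least a fixed, arbitrarily small power of $L$. The RoPE base $b\gg L$ is polynomial in $L$, and the logit standard deviation $\sigma$ is at most polylogarithmic. We prove that the expected attention row converges to the mean $p_\gamma$ of a normalized Gaussian multiplicative chaos on $[0,1]$, with an explicit parameter. When $\log b\sim\log L$, it is $\gamma^2=c\min\{\sigma^2/\log L,\,2\}$ in the limit, so the profile freezes at low temperature.

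For $\gamma>0$ the profile is a U. It is symmetric, monotone from each end to the middle, and equal to $1+\gamma^2/2$ at the ends. Monotonicity follows from a finite-length theorem for Gaussian logits, proved with Griffiths' inequality. At fixed $\sigma$ the limit is flat, and the first correction is a binary entropy curve of order $1/\log b$.

## 1 Introduction

Language models use the two ends of a long context better than its middle [2]. Chowdhury [1] traces this to initialization. He replaces each attention matrix by the Cesàro matrix, whose rows are uniform, and computes the influence profile of a residual stack. Depth supplies the left arm of the U. The right arm is an atom at the last token. RoPE [3] is set aside because a rotation does not change the law of a Gaussian logit.

That symmetry fixes the law of each logit separately, but the softmax depends on their joint law. The difference is harmless for independent keys. However, representations in an untrained network develop a shared component [6, 7], and RoPE turns this component into a random function of position. We therefore ask:

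> *With RoPE and correlated tokens, what is the expected attention row at initialization?*

The answer has two ingredients. First, RoPE frequencies are evenly spaced on a logarithmic scale. The random function is therefore a $1/f$ noise, and its softmax is a multiplicative chaos. Second, when a position has a high logit, its neighbours tend to have high logits too, and they compete with it. A position near an end has fewer such competitors. We turn this intuition into an exact inequality.

The result is a U-shape inside a single head, with no depth and no residual connection.

> **Scope.** We determine the expected attention of one untrained head under assumptions (A1)–(A4) below. The statement about depth concerns the linear routing model of [1] with independent layers. We make no claim about Jacobians of full networks, training, or retrieval accuracy.

## 2 Literature Review: Position Bias and Log-Correlated Fields

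**Position Bias from Masks and Residuals.** Wu et al. [4] derive primacy from the causal mask. Herasimchyk et al. [5] and Chowdhury [1] add residual connections and obtain recency. In these works the U arises from composing layers. Here it is already present in one attention row.

**Random Attention Logits.** Giorlandino and Goldt [7] study tokens with a common correlation and relate the scale $\sigma\asymp\sqrt{\log L}$ to the random energy model. Wang et al. [8] obtain the RoPE cosine integral as the *mean* of otherwise independent logits. In our setting it is the *covariance*. Bruno et al. [9] find limit laws for the ordered attention weights at fixed key dimension, with an extension to RoPE and correlated tokens. Zilberman and Rosset [10] analyze a single RoPE score at large distance. Our question is where in the context the softmax mass lies.

**Averaged Gibbs Measures.** The density $p_\gamma$ is known in statistical physics. Fyodorov and Le Doussal [11] predict its moments by the replica method, and Cao et al. [12] relate such averages to Liouville theory. Remy and Zhu [13] determine the law of the total chaos mass. We know of no earlier proof that $p_\gamma$ is monotone on each half of the interval.

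Subcritical chaos is known to govern the extremes of fields with extra variance at small scales [14, 15], and to describe thick points [16]. Our frozen phase is an instance of this mechanism.

**Location of the Maximum.** For stationary processes, Samorodnitsky and Shen [17] bound the density of the argmax by comparing nested windows, a device we reuse. Mori et al. [18] show that this density is symmetric in the Gaussian case. Delorme and Wiese [19] expand it around the arcsine law for fractional Brownian motion.

Our monotonicity proof combines Griffiths' inequality [20] with two known ideas. One is splitting a field into even and odd parts under a reflection, as in [21]. The other is viewing the signs of a Gaussian field as an Ising model, as in [22].

## 3 The Exact Calculus of a Rotary Head

### 3.1 The Discrete Model

Let $e_1,\dots,e_L$ be unit token vectors. Let $W_Q,W_K$ be independent standard Gaussian matrices with $d=2m$ rows. Let $R$ rotate the $f$-th coordinate plane by the angle $\theta_f=b^{-f/m}$, for $0\le f<m$. Define
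$$
S_{ij}=\frac{\sigma}{\sqrt d}\langle R^iW_Qe_i,\,R^jW_Ke_j\rangle,\qquad
A_{ij}=\frac{e^{S_{ij}}}{\sum_{k\le i}e^{S_{ik}}}\quad(j\le i).
$$
Each logit has variance $\sigma^2$. Fix $c\in[0,1)$ and $\epsilon>0$, let $L\to\infty$, and assume:

- **(A1)** $\langle e_j,e_k\rangle=c+O(L^{-\epsilon})$, uniformly over $j\ne k$.
- **(A2)** $d\ge L^{\epsilon}$.
- **(A3)** $b/L\to\infty$ and $\log L/\log b\to\lambda\in(0,1]$.
- **(A4)** $\sigma\le(\log L)^{O(1)}$ and $\sigma^2/\log L\to\tau\in[0,\infty]$.

Given the query $q=W_Qe_L$, the last row of logits is centered Gaussian, with
$$
\operatorname{Cov}(S_{Lj},S_{Lk}\mid q)=\sigma^2\langle e_j,e_k\rangle\,\frac1m\sum_{f}\mathcal E_f\cos\big((j-k)\theta_f\big).\tag{1}
$$
Here $\mathcal E_f$ is half the squared length of $q$ in the $f$-th plane. These are independent exponential variables of mean one.

Suppose for a moment that (A1) holds with no error. If $c=0$, or if RoPE is removed, the logits are exchangeable and $\mathbb EA_{Lj}=1/L$. This is the Cesàro row of [1]. When RoPE and correlation are both present, exchangeability is lost.

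### 3.2 The Continuous Limit

Let $0\le\gamma<\sqrt2$, and let $\mathcal X$ be the Gaussian field with covariance $\log(2/|x-y|)$. Its multiplicative chaos is the random measure
$$
M_\gamma(dx)=e^{\gamma \mathcal X(x)-\frac{\gamma^2}{2}\mathbb E\mathcal X(x)^2}dx,
$$
defined by mollification. On $[0,1]$, set
$$
\pi_\gamma=\frac{M_\gamma}{M_\gamma[0,1]},\qquad \mathbb E\,\pi_\gamma(dx)=p_\gamma(x)\,dx .
$$
The density $p_\gamma$ is continuous and positive on $[0,1]$ (Appendix B), and $p_0=1$.

**Theorem 1 (limit law).** *Assume (A1)–(A4), and set*
$$
\gamma^2=c\lambda\,\min\Big\{\tau,\ \frac{2}{1-c+c\lambda}\Big\}.\tag{2}
$$
*Then $\sum_j\mathbb EA_{Lj}\,\delta_{j/L}$ converges weakly to $p_\gamma(x)\,dx$, and*
$$
L\,\mathbb EA_{Lj}\to p_\gamma(x)\qquad\text{whenever } j/L\to x\in(0,1).
$$
*If $\tau(1-c+c\lambda)<2$, the random measure $\sum_jA_{Lj}\delta_{j/L}$ itself converges in law to $\pi_\gamma$.*

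The proof is in Appendices A–C. Since $c<1$, we always have $\gamma^2<2$.

## 4 The Two Ingredients of the Rotary U-Shape

### 4.1 Ingredient 1: Geometric Frequencies (The Chaos)

Appendix A replaces the logits by the stationary sequence
$$
S_j=aY_j+s\xi_j,\qquad a^2=\frac{c\sigma^2}{\log b},\qquad s^2=(1-c)\sigma^2.\tag{3}
$$
The $\xi_j$ are independent standard Gaussians. The Gaussian sequence $Y$ is independent of them, with
$$
\operatorname{Cov}(Y_j,Y_k)=\int_{1/b}^1\cos\big((j-k)\theta\big)\frac{d\theta}{\theta}.
$$
For $1\ll|j-k|\ll b$, this is a constant minus $\log|j-k|$, up to $o(1)$.

The two branches of (2) correspond to two regimes. At high temperature the noise $\xi$ averages out and $\gamma=\lim a$. At low temperature the extreme logits decide where the attention goes, and the mean profile no longer depends on $\tau$.

### 4.2 Ingredient 2: Competition Between Neighbours (The Valley)

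For a centered Gaussian vector $(S_1,\dots,S_L)$, write
$$
P_L(j)=\mathbb E\,\frac{e^{S_j}}{\sum_{k=1}^Le^{S_k}} .
$$
This depends only on the variogram $\Gamma_{jk}=\frac12\operatorname{Var}(S_j-S_k)$.

**Theorem 2 (U-shape at every length).** *Suppose that for some finite measure $\nu$ on $[0,1]$,*
$$
\Gamma_{jk}=\int\big(1+t+\dots+t^{|j-k|-1}\big)\,\nu(dt)\qquad(j\ne k).
$$
*Then $P_L(j)=P_L(L+1-j)$, and $P_L(j)\ge P_L(j+1)$ for $1\le j<L/2$.*

The hypothesis covers completely monotone covariances, fractional Brownian motion with Hurst index at most $1/2$, and the variogram $\log(1+|j-k|)$. It is preserved under scaling, so the theorem holds at every temperature. Letting the temperature tend to zero gives the same conclusion for the location of the maximum. For a Gaussian random walk, this recovers the U-shape of the discrete arcsine law.

The RoPE variogram oscillates, so we apply Theorem 2 to a different discretization with the same limit.

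**Theorem 3 (shape of the limit).** *Let $0<\gamma<\sqrt2$.*

1. *$p_\gamma(x)=p_\gamma(1-x)$, and $p_\gamma$ is nonincreasing on $[0,\frac12]$.*
2. *$p_\gamma(0)=p_\gamma(1)=1+\gamma^2/2$, and $p_\gamma(\frac12)<1$.*
3. *Both ends are cusps: $\big(p_\gamma(0)-p_\gamma(x)\big)/x\to\infty$ as $x\downarrow0$.*

The proofs are in Appendices D and E. For example, if $\lambda=1$ and $\tau\ge2$, the ends of the limiting profile are exactly $1+c$ times the Cesàro value.

## 5 Standard Initialization and Depth

At a fixed logit scale, Theorem 1 gives a flat limit. The U then appears at the next order. Let $h(x)=-x\log x-(1-x)\log(1-x)$.

**Proposition 4 (entropy correction).** *Assume (A1)–(A3), with $\sigma$ fixed. Uniformly in $1\le j\le L$,*
$$
L\,\mathbb EA_{Lj}=1+\frac{c\sigma^2}{\log b}\Big(\frac12-h(j/L)\Big)+o\Big(\frac1{\log b}\Big).
$$

This is consistent with the near-identical profiles with and without RoPE reported in [1]. Width 896 and weight standard deviation $0.02$ give $\sigma^2\approx0.13$. With $b=10^6$, the leading term puts the ends less than $1\%$ above the middle. The effect is of order one when $\sigma^2$ is at least comparable to $\log b$.

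For depth, take the routing model of [1] and replace the Cesàro matrices by independent attention matrices $A^{(1)},\dots,A^{(H)}$. Each comes from its own head, acting on fixed tokens. Write $(f\star g)(x)=\int_x^1f(y)g(x/y)\,dy/y$.

**Corollary 5 (depth).** *Assume (A1)–(A4), and fix $H\ge1$ and $\alpha\in(0,1)$. The last row of $\mathbb E\prod_{l}\big((1-\alpha)I+\alpha A^{(l)}\big)$, viewed as a measure in $x=j/L$, converges weakly to*
$$
\rho_{H,\gamma}=(1-\alpha)^H\delta_1+g_{H,\gamma}(x)\,dx,\qquad
g_{H,\gamma}=\sum_{r=1}^H\binom Hr\alpha^r(1-\alpha)^{H-r}p_\gamma^{\star r}.
$$
*If $\gamma>0$, then:*

1. *$\int f\,d\rho_{H,\gamma}\ge\int f\,d\rho_{H,0}$ for every continuous convex $f$ on $[0,1]$.*
2. *$g_{H,\gamma}$ has an interior minimum, strictly below its limits at both ends.*

For $\gamma=0$ this is the influence density of [1], whose continuous part is nonincreasing. For $\gamma>0$, RoPE spreads that profile outward without changing its mean, and gives it a rising right arm at every depth. Both results are proved in Appendix F.

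## 6 Conclusion and Future Work

Under (A1)–(A4), the uniform Cesàro row is the case $\gamma=0$ of a one-parameter family, and every other member is U-shaped. Token correlation, RoPE base and temperature enter only through (2). Natural next steps are head dimensions polylogarithmic in $L$, and token correlations that depend on position.

## Limitations

The results are theoretical, and we report no experiments. For RoPE, the U-shape is a property of the limiting average over initializations. An individual row need not be U-shaped. We prove weak rather than strict monotonicity. In the frozen phase we identify only the expected row. Corollary 5 does not track how attention changes the tokens between layers.

## Appendix A: From the Rotary Head to the Stationary Model

From now on, $P_L$ refers to model (3) unless stated otherwise.

**Lemma A.1.** *Let two centered Gaussian vectors have covariances that differ entrywise by at most $\eta$. Let $A$ and $A'$ be their softmaxes. For any indices $j_1,\dots,j_n$, the ratio of $\mathbb E\prod_iA_{j_i}$ to $\mathbb E\prod_iA'_{j_i}$ lies between $e^{-(2n^2+n)\eta}$ and $e^{(2n^2+n)\eta}$.*

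**Proof.** Let $F=\prod_iA_{j_i}$, as a function of the logits. The gradient and Hessian of $\log F$ each have entrywise $\ell^1$ norm at most $2n$. So the Hessian of $F$ has norm at most $(4n^2+2n)F$. Along the Gaussian interpolation between the two vectors, integration by parts gives $|\frac d{dt}\mathbb EF|\le(2n^2+n)\eta\,\mathbb EF$. Integrate over $t\in[0,1]$. ∎

**Lemma A.2.** *Under (A2) and (A3), there is $\delta>0$ such that*
$$
\max_{0\le r\le L}\Big|\frac1m\sum_{f=0}^{m-1}\cos(rb^{-f/m})-\int_0^1\cos(rb^{-t})\,dt\Big|=O(L^{-\delta}).
$$

**Proof.** On the range where $rb^{-t}\le m^{1/4}$, the integrand has total variation at most $m^{1/4}$. The Riemann sum error there is $O(m^{-3/4})$. On the remaining range the integral is $O(m^{-1/4})$, by substituting $u=rb^{-t}$ and integrating by parts.

Split the remaining terms of the sum into $O(\log b)$ blocks of at most $N=\lceil m/\log b\rceil$ consecutive indices. On each block the phase $g(f)=rb^{-f/m}$ satisfies $|g^{(k)}|\asymp FN^{-k}$, for some $F\in[N^{1/4},L]$.

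Van der Corput's test [23, Theorem 5.13] states that if $k\ge2$ and $|g^{(k)}|\asymp\Delta$ on a block of length at most $N$, then
$$
\Big|\sum e^{ig(f)}\Big|\ll N\Delta^{1/(2^k-2)}+N^{1-2^{2-k}}\Delta^{-1/(2^k-2)} .
$$
Take the least $k\ge2$ with $\Delta=FN^{-k}\le N^{-3/4}$. Then $\Delta\ge N^{-7/4}$, so the bound is $O(N^{1-2^{-k-1}})$. Since $N\ge L^{\epsilon/2}$ for large $L$, the order $k$ is bounded in terms of $\epsilon$. Sum over the blocks and divide by $m$. ∎

By Bernstein's inequality and a union bound, with probability at least $1-L^{-2}$,
$$
\max_{0\le r\le L}\Big|\frac1m\sum_f(\mathcal E_f-1)\cos r\theta_f\Big|\le m^{-1/4}.
$$
On this event, (A1), (A4) and Lemma A.2 show that (1) is within $O(L^{-\delta})$ of the covariance of (3), after decreasing $\delta$. Lemma A.1 then gives
$$
L\,\mathbb EA_{Lj}=\big(1+O(L^{-\delta})\big)LP_L(j)+O(1/L).\tag{4}
$$
It also shows that mixed moments of the averages $\sum_jf(j/L)A_{Lj}$, for bounded $f$, agree in the two models up to $o(1)$. It therefore suffices to prove Theorem 1 and Proposition 4 for model (3).

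## Appendix B: Multiplicative Chaos and the Density $p_\gamma$

Let $M$ be the chaos with parameter $\gamma<\sqrt2$ for a covariance $K(x,y)=-\log|x-y|+g(x,y)$, with $g$ continuous. Adding a constant to $K$ does not change the law of the normalized measure. We use the following published facts; for (F1)–(F4), see [24].

- **(F1)** $M$ has no atoms and charges every interval. The mass of an interval has finite moments of all orders $p<2/\gamma^2$, including all negative orders.
- **(F2)** Girsanov's formula: for $F\ge0$, $\ \mathbb E\int F(M,x)\,M(dx)=\int\mathbb EF(e^{\gamma^2K(x,\cdot)}M,x)\,dx$.
- **(F3)** Scaling: if $g$ is constant and $0<t<1$, then $M[0,t]$ has the law of $t^{1+\gamma^2/2}e^{\gamma\Omega}M[0,1]$. Here $\Omega\sim N(0,\log(1/t))$ is independent of $M$.
- **(F4)** Kahane's inequality: increasing the covariance pointwise increases the moments of order $p\ge1$ of the total mass.
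- **(F5)** Shamov's theorem [25, Theorems 3 and 25]: let $\mathcal W$ be white noise, and let $B_n\to B$ strongly on $L^2[0,1]$. Suppose the covariance kernels of $B_n\mathcal W$ converge in measure to that of $B\mathcal W$, and their chaos masses are uniformly integrable. Then the chaos measures converge in $L^1$ against every bounded test function.

**Lemma B.** *Let $K_n$ be covariance kernels of Gaussian step functions on $[0,1]$. Suppose that $K_n\to\gamma^2K$ almost everywhere, and that*
$$
|K_n(x,y)|\le\eta\log(1/|x-y|)+C\qquad\text{for some }0<\eta<2.
$$
*Realize the fields as $\Xi_n=K_n^{1/2}\mathcal W$. Then $e^{\Xi_n-\frac12\mathbb E\Xi_n^2}dx$ converges, in $L^1$ against bounded test functions, to the chaos of $\gamma K^{1/2}\mathcal W$.*

**Proof.** By dominated convergence the kernels converge in $L^2$. Hence their operator square roots converge in norm.

Each $K_n$ is bounded. It is therefore at most a fixed constant plus $\eta$ times the covariance of a sufficiently fine mollification of $\mathcal X$. By (F4) and (F1), the total masses are bounded in $L^p$ for $1<p<2/\eta$. Apply (F5). ∎

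**The density.** Take $M=M_\gamma$ on $[-1,1]$, and put $w(y)=(2/|y|)^{\gamma^2}\ge1$. For $l,r\in[0,1]$ with $l+r>0$, define
$$
\Phi(l,r)=\mathbb E\Big(\int_{-l}^rw\,dM\Big)^{-1}.
$$
By (F2) and translation invariance,
$$
p_\gamma(x)=\Phi(x,1-x).\tag{5}
$$
Applying (F2) to the event of infinite total mass shows that $w$ is almost surely $M$-integrable near $0$. Thus $Z=\int_{-1}^1w\,dM$ is finite and $\Phi>0$. By (F1) and dominated convergence, $\Phi$ is continuous. By reflection, $\Phi(l,r)=\Phi(r,l)$.

## Appendix C: Proof of the Limit Law

Put $\ell=\log L$, $v_L=a^2+s^2/\ell$ and $\kappa_L=a^2/v_L$. Then
$$
v_L\to v=\tau(1-c+c\lambda),\qquad \kappa_L\to\kappa=\frac{c\lambda}{1-c+c\lambda}<1,\qquad\gamma^2=\kappa\min(v,2).
$$

### C.1 Splitting the frequencies

Up to a term that does not depend on $j$, we can write $Y_j=X_j+U_L(j/L)$. The stationary sequence $X$ carries the frequencies in $[1/L,1]$. The independent remainder is
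$$
U_L(x)=\int_{L/b}^1\omega^{-1/2}\big[(\cos\omega x-1)\,dB_1(\omega)+\sin\omega x\,dB_2(\omega)\big],
$$
with $B_1,B_2$ independent Brownian motions. Let $U$ be the same integral over $[0,1]$. Since $\mathbb E\int_0^1|U_L'-U'|^2dx\to0$, we have $U_L\to U$ uniformly, in probability.

Write $\operatorname{Ci}(r)=-\int_r^\infty\cos u\,du/u$. Then $\operatorname{Var}X_j=\ell$, and at lag $n\ge1$ the covariance of $X$ is
$$
\operatorname{Ci}(n)-\operatorname{Ci}(n/L)=\log(L/n)+O(1).
$$
So the kernel of the step function $X_{\lceil xL\rceil}$ is bounded in modulus by $\log(1/|x-y|)+C$. Off the diagonal it converges to $K=-\operatorname{Ci}(|x-y|)$. Let $M'$ be the chaos of $K$ with parameter $\gamma$, taken independent of $U$.

With $\gamma_E$ denoting Euler's constant,
$$
\int_0^1(1-\cos\omega r)\frac{d\omega}{\omega}=\log r+\gamma_E-\operatorname{Ci}(r).\tag{6}
$$
By (6), the field with kernel $K$, plus $U$, has the same covariance as $\mathcal X$ on test functions of integral zero. The normalized exponentials of their mollifications therefore have the same law. The two stationary fields have constant variance after mollification, so passing to the limit gives:
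$$
\text{the normalization of }e^{\gamma U}M'\text{ has the law of }\pi_\gamma.\tag{7}
$$

### C.2 High temperature: $v<2$

Here $a\to\gamma$. The step function $aX+s\xi$ has constant variance. Its kernel is bounded in modulus by $v_L(\log(1/|x-y|)+C)$, and converges to $\gamma^2K$ off the diagonal.

By Lemma B, its chaos converges in law to $M'$. Multiply by $e^{aU_L}$, normalize, and use (7). The attention row converges in law to $\pi_\gamma$, and its expectation converges weakly to $p_\gamma\,dx$.

### C.3 Low temperature: $2\le v\le\infty$

If $c=0$, then $P_L(j)=1/L$ and there is nothing to prove. So assume $c>0$, which gives $\gamma=\sqrt{2\kappa}>0$.

Let $G_k$ be independent standard Gumbel variables. Then $P_L(j)$ is the probability that $j$ maximizes $S_k+G_k$. Equivalently, $j$ maximizes $T_k+aU_L(k/L)$, where
$$
T_k=aX_k+s\xi_k+G_k.
$$

**Step 1: the threshold.** Let $\Lambda(u)=-\log\mathbb P(T_k>u)$. This function is convex, because $T_k$ has a log-concave density. For $y>0$ we claim that
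$$
\ell^{-1}\Lambda(\sqrt{v_L}\,\ell y)\to I(y)=\begin{cases}y^2/2,&y\le\sqrt v,\\ \sqrt v\,y-v/2,&y\ge\sqrt v.\end{cases}
$$
The upper bound on the probability is Chernoff's, using $\mathbb Ee^{\theta T_k}=e^{\theta^2v_L\ell/2}\,\Gamma(1-\theta)$ for $\theta<1$. For the lower bound, put $z=\min(y,\sqrt v)$. Require the Gaussian part to exceed $\sqrt{v_L}\,\ell z$ and $G_k$ to exceed $\sqrt{v_L}\,\ell(y-z)$.

The limit $I$ is differentiable, so by convexity the derivatives converge locally uniformly. Also $I(\sqrt2)=1$ and $I'(\sqrt2)=\sqrt2$. Define $u_L$ by $\Lambda(u_L)=\ell$, and put $\mu_L=\sqrt{2/v_L}$. Then, for $u=u_L+t/\mu_L$ with $t$ in a compact set,
$$
\Lambda'(u)/\mu_L\to1,\qquad L\,\mathbb P(T_k>u)\to e^{-t},\qquad a\mu_L\to\gamma.\tag{8}
$$

**Step 2: the law of $X_k$ at an exceedance.** Fix $t$, and let $u=u_L+t/\mu_L$. Put $\hat X_k=X_k/\sqrt\ell$, and let $\varphi$ be the standard Gaussian law. Gaussian integration by parts gives
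$$
\beta_L:=\mathbb E[\hat X_k\mid T_k>u]=a\sqrt\ell\,\Lambda'(u).
$$
By (8), $\beta_L/\sqrt\ell\to\gamma$. Let $\psi_L$ be the density, relative to $\varphi$, of $\hat X_k-\beta_L$ given $T_k>u$. Bayes' rule gives
$$
\mathbb P(T_k>u\mid X)=\mathbb P(T_k>u)\,e^{\beta_L\hat X_k-\beta_L^2/2}\,\psi_L(\hat X_k-\beta_L).\tag{9}
$$

We claim that $\{\psi_L\}$ is relatively compact in $L^1(\varphi)$. Write
$$
\hat X_k=\sqrt{\kappa_L}\,\zeta+\sqrt{1-\kappa_L}\,\zeta',
$$
where $\zeta$ is the standardization of $aX_k+s\xi_k$, and $\zeta'$ is a standard Gaussian independent of $(\zeta,G_k)$.

Given $T_k>u$, the law of $\zeta$ has a log-concave density relative to $\varphi$. Its variance is therefore at most one, by the Brascamp–Lieb inequality [26]. So the conditional laws of $\hat X_k-\beta_L$ form a tight family convolved with Gaussians of variance $1-\kappa_L\to1-\kappa>0$. Such laws are relatively compact in total variation, which proves the claim.

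**Step 3: the conditional intensity.** Couple the sequences $X$ as in Lemma B, and fix an interval $B\subset[0,1]$. Define
$$
\mathcal D_L\psi=\frac1L\sum_{k/L\in B}e^{\beta_L\hat X_k-\beta_L^2/2}\psi(\hat X_k-\beta_L)-M'(B)\int\psi\,d\varphi .
$$
The linear map $\mathcal D_L:L^1(\varphi)\to L^1(\mathbb P)$ has norm at most 2.

For $\psi(y)=e^{zy-z^2/2}$ with $z$ real, the summand equals $e^{(\beta_L+z)\hat X_k-(\beta_L+z)^2/2}$. Since $(\beta_L+z)/\sqrt\ell\to\gamma$, Lemma B gives $\mathcal D_L\psi\to0$.

These exponentials span a dense subspace of $L^1(\varphi)$. So $\mathcal D_L\to0$ uniformly on compact sets, and in particular $\mathcal D_L\psi_L\to0$. With (8) and (9), this gives
$$
\sum_{k/L\in B}\mathbb P\big(\mu_L(T_k-u_L)>t\mid X\big)\to e^{-t}M'(B)\qquad\text{in }L^1.\tag{10}
$$

**Step 4: the winner.** Since $M'$ has no atoms, (10) applied to fine partitions shows that the largest summand tends to zero in probability. Given $X$, the $T_k$ are independent. By Poisson approximation, the points $(k/L,\ \mu_L(T_k-u_L))$ converge in law to a Poisson process with random intensity $M'(dx)\,e^{-t}dt$. The convergence holds on $[0,1]\times[t_0,\infty]$ for every $t_0$.

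The winner maximizes $t+a\mu_LU_L(x)$ over these points $(x,t)$, and $a\mu_LU_L\to\gamma U$ uniformly. As $U$ is bounded, the winner lies above level $t_0$ with probability tending to one as $t_0\to-\infty$.

In the limit the maximizer is almost surely unique. The shifted points have intensity $e^{\gamma U(x)}M'(dx)\,e^{-t}dt$, so the location of the maximizer has conditional law proportional to $e^{\gamma U}M'$. By (7), $\sum_jP_L(j)\delta_{j/L}$ converges weakly to $p_\gamma\,dx$.

### C.4 Pointwise convergence

By stationarity,
$$
P_L(j)=\mathbb E\Big[e^{S_0}\Big/\sum_{k=1-j}^{L-j}e^{S_k}\Big],
$$
which decreases when the window grows on either side. Let $j/L\to x\in(0,1)$, and let $n=\lfloor\eta L\rfloor$ for a small $\eta>0$. Keeping $a,s,b$ unchanged, we get
$$
\frac1{n+1}\sum_{i=j}^{j+n}P_{L+n}(i)\le P_L(j)\le\frac1{n+1}\sum_{i=j-n}^{j}P_{L-n}(i).
$$
The lengths $L\pm n$ give the same $\lambda$ and $\tau$, so weak convergence applies to both sums. Hence all limit points of $LP_L(j)$ lie between
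$$
\frac1\eta\int_{x/(1+\eta)}^{(x+\eta)/(1+\eta)}p_\gamma
\qquad\text{and}\qquad
\frac1\eta\int_{(x-\eta)/(1-\eta)}^{x/(1-\eta)}p_\gamma .
$$
By continuity, both tend to $p_\gamma(x)$ as $\eta\to0$. Together with Appendix A, this proves Theorem 1. ∎

## Appendix D: Proof of the U-Shape at Every Length

Here $P_L$ refers to the vector in Theorem 2. Symmetry holds because the variogram is invariant under reversal.

The case $\nu=0$ is trivial, and $P_L$ is continuous in the variogram. So we may assume that $\nu$ has finitely many atoms, all in $(0,1)$. We may then take $S$ to be stationary on $\mathbb Z$, with covariance
$$
C(r)=\sum_ic_it_i^{|r|},\qquad c_i>0,\quad 0<t_i<1.
$$

**Step 1: the precision kernel.** Put $z=2-2\cos\theta$. The Fourier transform of $t^{|r|}$ is a positive multiple of $1/(z+(1-t)^2/t)$. Hence $\hat C=\sum_ic_i'/(z+z_i)$, with $c_i',z_i>0$.

This rational function of $z$ decreases between its poles. Its zeros are therefore simple and interlace the poles, and
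$$
1/\hat C=b_0+b_1z-\sum_i\frac{r_i}{z+z_i'},\qquad b_1,\ r_i,\ z_i'>0 .
$$
Let $Q$ be the convolution inverse of $C$. For $r\ge1$, $Q(r)$ is minus a positive combination of $\mathbf 1_{r=1}$ and decaying geometric sequences. In particular, $Q(r)$ is nondecreasing on $r\ge1$.

**Step 2: the odd part is ferromagnetic.** Write $k'=L-k$ and $S_k^\pm=(S_k\pm S_{k'})/2$. By reflection invariance, the fields $S^+$ and $S^-$ are independent.

The covariance of $(S_k^-)_{k<L/2}$ is $\frac12\big(C(k-l)-C(k-l')\big)$. This is half the restriction of $C$ to odd sequences. Its inverse is therefore the bounded, boundedly invertible, positive operator
$$
J_{kl}=2\big(Q(k-l)-Q(k-l')\big).
$$
For $k\ne l$ we have $1\le|k-l|<|k-l'|$, so $J_{kl}\le0$.

Let $D=\{k:0\le k<L/2\}$ and $N=\{k:k<0\}$. The precision matrix of $(S^-_k)_{k\in D}$ is the Schur complement
$$
J'=J_{DD}-J_{DN}J_{NN}^{-1}J_{ND}.
$$
The Neumann series $J_{NN}^{-1}=\|J\|^{-1}\sum_{n\ge0}(I-J_{NN}/\|J\|)^n$ has nonnegative entries. So $J'$ also has nonpositive off-diagonal entries.

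Given the absolute values $|S_k^-|$ for $k\in D$, the signs form an Ising model with no external field and couplings $-J'_{kl}|S_k^-||S_l^-|\ge0$. Griffiths' first inequality [20] says that the spin correlations of such a model are nonnegative. Thus, for $j\in D$,
$$
\mathbb E\big[\operatorname{sgn}S_j^-\operatorname{sgn}S_0^-\ \big|\ S^+,\ (|S_k^-|)_{k\in D}\big]\ge0.\tag{11}
$$

**Step 3: sliding the window.** Let $w_k=e^{S_k}$ and $\Sigma=\sum_{k=1}^{L-1}w_k$, and let $1\le j<L/2$. By stationarity,
$$
P_L(j)=\mathbb E\frac{w_j}{\Sigma+w_L},\qquad P_L(j+1)=\mathbb E\frac{w_j}{\Sigma+w_0}.
$$
Subtract, and average the result with its reflection:
$$
P_L(j)-P_L(j+1)=\frac12\,\mathbb E\frac{(w_j-w_{j'})(w_0-w_L)}{(\Sigma+w_0)(\Sigma+w_L)}
=2\,\mathbb E\frac{e^{S_j^++S_0^+}\sinh S_j^-\sinh S_0^-}{\Sigma^2+\Sigma(w_0+w_L)+w_0w_L}.
$$
We have $w_k+w_{k'}=2e^{S_k^+}\cosh S_k^-$ and $w_0w_L=e^{2S_0^+}$. So the denominator depends only on $S^+$ and the absolute values $|S^-_k|$, $k\in D$. By (11), the expectation is nonnegative. ∎

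## Appendix E: Proof of the Shape of the Limit

**Monotonicity.** Consider logits with covariance $\gamma^2\log\frac{L+1}{1+|j-k|}$, which is positive semidefinite by Pólya's criterion. Their variogram at lag $r$ is
$$
\gamma^2\log(1+r)=\gamma^2\int_0^\infty(1-e^{-ur})\,e^{-u}\frac{du}{u}.
$$
This has the form required in Theorem 2, with $t=e^{-u}$. By Lemma B, the expected softmax converges weakly to $p_\gamma\,dx$. Symmetry and monotonicity pass to the continuous limit density.

**The end value.** Since $y\mapsto M[0,y]$ is continuous and increasing,
$$
\log M[0,1]-\log M[0,t]=\int_t^1\frac{M(dy)}{M[0,y]} .
$$
Take expectations, using (F3) on the left and (F2) on the right:
$$
-(1+\gamma^2/2)\log t=\int_t^1\Phi(y,0)\,dy .
$$
By continuity,
$$
\Phi(y,0)=\Phi(0,y)=\frac{1+\gamma^2/2}{y}.
$$
Now (5) gives $p_\gamma(0)=1+\gamma^2/2$. The density has integral one and is smallest at $\frac12$, so $p_\gamma(\frac12)<1$.

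**The cusp.** The last display shows that $\Phi(0,1)-\Phi(0,1-x)=O(x)$. Also,
$$
\Phi(0,1-x)-\Phi(x,1-x)\ge\mathbb E\Big[Z^{-2}\int_{-x}^0w\,dM\Big]\ge x\,\mathbb E\big[Z^{-2}\,x^{-1-\gamma^2}M[-x,0]\big].
$$
By (F3), $x^{-1-\gamma^2}M[-x,0]$ has the law of $x^{-\gamma^2/2}e^{\gamma\Omega}M[0,1]$, where $\operatorname{Var}\Omega=\log(1/x)$. This tends to infinity in probability as $x\downarrow0$. Since $Z<\infty$, Fatou's lemma shows that the last expectation tends to infinity. This proves Theorem 3. ∎

## Appendix F: The Entropy Correction and Depth

**Proof of Proposition 4.** By (4), we may work with model (3). Use the version $S_k=aX_k+aU_L(k/L)+s\xi_k$ from Appendix C.1, and call its covariance $C$. A Gaussian change of measure gives $LP_L(j)=\mathbb E[1/V]$, where
$$
V=\frac1L\sum_ke^{S_k-C_{kk}/2+\chi_k},\qquad \chi_k=C_{jk}+\tfrac12(C_{kk}-C_{jj}).
$$
Both $|C_{jk}|$ and $|\chi_k|$ are
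$$
O\Big(a^2\Big(1+\log\frac{L}{|j-k|\vee1}\Big)+\mathbf 1_{j=k}\Big).
$$
They are thus uniformly bounded, with mean square over $k$ of order $\eta:=a^4+1/L$.

Let $\bar\chi$ and $\bar C$ denote averages over all indices. For $n\le4$, Taylor expansion gives
$$
\mathbb EV^n=\operatorname*{avg}_{k_1,\dots,k_n}\exp\Big(\sum_i\chi_{k_i}+\sum_{i<i'}C_{k_ik_{i'}}\Big)=1+n\bar\chi+\binom n2\bar C+O(\eta).
$$
Hence
$$
\mathbb E(V-1)=\bar\chi+O(\eta),\qquad \mathbb E(V-1)^2=\bar C+O(\eta),\qquad \mathbb E(V-1)^4=O(\eta).
$$
By Jensen's inequality, $\log V$ is at least a Gaussian variable of bounded mean and variance. So $\mathbb EV^{-4}=O(1)$.

Apply Hölder's inequality to the last term of
$$
\frac1V=1-(V-1)+(V-1)^2-\frac{(V-1)^3}{V}.
$$
This yields
$$
LP_L(j)=1+\bar C-\bar\chi+O(\eta^{3/4})=1+\operatorname*{avg}_k\Gamma_{jk}-\operatorname*{avg}_{k,l}\Gamma_{kl}+O(\eta^{3/4}).
$$
By (6), at lag $r\ge1$ the variogram is
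$$
s^2+a^2\big(\log r+\gamma_E+O(1/r)+O(L^2/b^2)\big).
$$
The constants cancel between the two averages. Finally, $\int_0^1\log|x-y|\,dy=-1-h(x)$, and the average of this over $x$ is $-\frac32$. The difference of the averages is therefore $a^2\big(\frac12-h(j/L)+o(1)\big)$, uniformly in $j$. ∎

**Proof of Corollary 5.** By independence, the expected product is the product of the expected matrices. Its last row is the law, after $H$ steps, of a Markov chain started at $L$.

Theorem 1 applies to every row $i$ with $i/L\to y>0$. By induction on $H$, the rescaled position converges in law to $V_1\cdots V_H$. The $V_l$ are independent, each with law $(1-\alpha)\delta_1+\alpha p_\gamma\,dx$. This product has law $\rho_{H,\gamma}$.

*Part 1.* By Theorem 3, $p_\gamma-1$ is nonpositive on a symmetric interval and nonnegative outside it. It has integral zero and first moment zero. Subtracting from a convex $f$ its chord over that interval shows that $\int f\,(p_\gamma-1)\ge0$. Apply this to one factor $V_l$ at a time.

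*Part 2.* The function $p_\gamma^{\star r}$ is continuous on $(0,1]$ and is bounded above and below by positive multiples of $(\log(1/x))^{r-1}$. So the terms with $r\ge2$ vanish at $x=1$ and are $O(\eta)$ at $x=1-\eta$. Hence
$$
g_{H,\gamma}(1)-g_{H,\gamma}(1-\eta)=H\alpha(1-\alpha)^{H-1}\big(p_\gamma(1)-p_\gamma(1-\eta)\big)-O(\eta).
$$
By the cusp in Theorem 3, this is positive for small $\eta$. If $H\ge2$, then $g_{H,\gamma}$ diverges at $0$. If $H=1$, it equals $\alpha p_\gamma$. In both cases the minimum is interior and lies strictly below both ends. ∎
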